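# Maximum shortest path interdiction by upgrading edges on trees under weighted $l_1$ norm: $O(n(\log\log nU)^3)$ expected time for integer data

Claude

*Autonomous unpublished manuscript*

**Abstract** In the maximum shortest path interdiction problem by upgrading edges on trees under weighted $l_1$ norm, a budget is spent on lengthening edges so that the shortest root-leaf path becomes as long as possible. Zhang, Guan and Pardalos solved it in $O(n^2)$ time on a tree with $n$ vertices, and $O(n\log n)$ time follows from classical work on series-parallel flows. For integer data bounded by $U$, we give an exact randomized algorithm with expected running time $O(n(\log\log nU)^3)$ on a word RAM. This is $O(n(\log\log n)^3)$ when the data have polylogarithmically many bits. The same bound holds for the minimum cost version. For real data, on a real RAM with the floor function, we obtain a $(1-\varepsilon)$-approximation in $O(n(\log\log(n/\varepsilon))^3)$ expected time.

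**Keywords** Network interdiction · Upgrading edges · Shortest path · Weighted $l_1$ norm · Scaling · Randomized algorithm

## 1 Introduction

Shortest path interdiction asks how far a limited attack can delay travel through a network. The version in which edges are deleted goes back to Corley and Sha [4] and is hard even to approximate [10]. Fulkerson and Harding [6] let edges be lengthened at linear cost and reduced this version to parametric minimum cost flow. Zhang, Guan and Pardalos [14] studied bounded upgrades on trees.

Let $T=(V,E)$ be a tree with $n\ge2$ vertices, root $v_1$ and leaf set $Y$. An edge $e$ has a length $w(e)\ge0$, a maximum upgrade $d(e)\ge0$ and a unit cost $c(e)>0$. For an upgrade scheme $r$, let $R(T_r)=\min_{t\in Y}(w(v_1,t)+r(v_1,t))$, where $w(v_1,t)$ and $r(v_1,t)$ are sums along the path from $v_1$ to $t$. Given a budget $M$ or a target length $L$, the two problems are

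$$(\mathbf{MSPIT}_1)\qquad \max\ R(T_r)\quad s.t.\quad \sum_{e\in E}c(e)r(e)\le M,\quad 0\le r\le d,$$

$$(\mathbf{MCSPIT}_1)\qquad \min\ \sum_{e\in E}c(e)r(e)\quad s.t.\quad R(T_r)\ge L,\quad 0\le r\le d.$$

For unit costs both can be solved in linear time [8,14]. For general costs, the main theorem of [14] gives $O(n^2)$ time, and this bound is still quoted in recent work [16].

A better bound is implicit in older literature. Join the leaves to a new terminal, and replace each edge by two parallel arcs, one of capacity $c(e)$ and cost $w(e)$, the other uncapacitated and of cost $w(e)+d(e)$. By the duality in [6], both problems reduce to finding the minimum cost of a flow as a function of its value. The network is series-parallel, so the method of Booth and Tarjan [2] does this in $O(n\log n)$ time. We take this as the bound to beat.

Agarwal, Phillips and Sadri [1] obtained $O(n\log n)$ time for Lipschitz isotonic regression with a closely related recurrence. Kolmogorov, Pock and Rolinek [11] reached $O(n\log\log n)$ for total variation on a path. There each edge function has a single kink, at zero, whereas here both bounds on $r(e)$ matter.

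We solve both problems on every tree in $O(n(\log\log nU)^3)$ expected time, when the data are integers bounded by $U\ge4$. The model is a word RAM with words of $\Omega(\log nU)$ bits. The output is always exactly optimal, and only the running time is random. The bound is $o(n\log n)$ whenever $\log\log U=o((\log n)^{1/3})$. We do not improve on $O(n\log n)$ for the exact problem with arbitrary real data.

**Table 1** Previous results and the results of this paper

| Problem | Data | Time | Reference |
|---|---|---|---|
| Both, exact | real, $c=1$ | $O(n)$ | [8,14] |
| Both, exact | real | $O(n^2)$ | [14] |
| Both, exact | real | $O(n\log n)$ | implicit in [2,6] |
| MCSPIT$_1$, exact | integers $\le U$ | $O(n(\log\log nU)^3)$ expected | Corollary 13 |
| MSPIT$_1$, exact | integers $\le U$ | $O(n(\log\log nU)^3)$ expected | Theorem 17 |
| MSPIT$_1$, ratio $1-\varepsilon$ | real, with floor | $O(n(\log\log(n/\varepsilon))^3)$ expected | Corollary 18 |

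The algorithm has $O(\log nU)$ scaling phases, so a typical phase must take sublinear time. We cut the tree into short paths and round the breakpoints on each path relative to a reference solution. The rounding errors do not accumulate, and a rounded path can be queried in sublinear time. A reference chosen through random breakpoints rarely has to be replaced. The general tools we use are scaling with proximity [9], monotone comparative statics [13], discrete convexity [12] and random sampling for range searching [3]. Preprocessing short paths to accelerate later tests is an idea from optimal parametric search on trees [5].

The paper is organized as follows. Section 2 introduces a potential model. Section 3 solves it when the edges are given by oracles, and Sect. 4 builds an oracle for a rounded path. Sections 5 and 6 solve (**MCSPIT**$_1$) and (**MSPIT**$_1$), respectively. Section 7 concludes.

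## 2 A potential model

In this section, we state a more general problem and collect its standard properties. Put $\Lambda=\lceil\log_2 nU\rceil$ and $\lambda=\log_2\Lambda$. All programs below have data of $O(\Lambda)$ bits and size at most $2^{O(\Lambda)}$. We write $\wedge$ and $\vee$ for the componentwise minimum and maximum, and $\bar v$ for the father of $v$.

**Definition 1** A **tree program** is a problem

$$\min\ f(q)=\sum_{v\ne v_1}c_v(q_{\bar v}-q_v)+\sum_v\varphi_v(q_v)\quad s.t.\quad 0\le q_{\bar v}-q_v\le d_v\ \ (v\neq v_1),\quad q_{v_1}=L. \tag{1}$$

Each $\varphi_v$ is an affine function plus a sum of **hinges** $\gamma(x-b)^+$ with $\gamma>0$. We call $b$ the **threshold** of the hinge. All data are integers, and $c_v$ may be negative. Integer bounds on the variables are allowed, and a vertex with a prescribed value is **pinned**. The **size** is the number of vertices and hinges.

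With $q_v=L-r(v_1,v)$, the problem (**MCSPIT**$_1$) is the tree program with $\varphi_v=0$ and bounds $q_t\le w(v_1,t)$ for $t\in Y$.

**Lemma 2** *The following hold for feasible tree programs.*

(a) *There is a least optimal solution, and it is integral.*

(b) *The bounds can be replaced by convex penalties, with one hinge per bound, without changing the optimal solutions.*

(c) *Let $p$ be the least optimal solution. If $f$ is replaced by a convex function that differs from it by a constant near $p$, then $p$ remains the least optimal solution.*

(d) *Suppose two programs have no bounds other than pins, and differ only in their thresholds and pinned values, each by at most $\epsilon$. Then their least optimal solutions differ by at most $\epsilon$ in every coordinate.*

*Proof* (a) The feasible set is a compact lattice and $f$ is submodular, so a least optimal solution exists. If $q$ is feasible, so is $\lfloor q+\theta\mathbf 1\rfloor$ for $0\le\theta<1$, and

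$$f(q)=\int_0^1 f(\lfloor q+\theta\mathbf 1\rfloor)\,d\theta. \tag{2}$$

Thus $\lfloor q\rfloor$ is optimal whenever $q$ is.

(b) Charge $\Omega$ per unit of violation, where $\Omega$ exceeds the sum of all $|c_v|$ and of the Lipschitz constants of all $\varphi_v$. Let $q^0$ be feasible, and let $\epsilon>0$ be the largest violation of an upper bound by $q$. The vector $q\wedge(q^0\vee(q-\epsilon\mathbf 1))$ satisfies the constraints in (1) and all upper bounds, and it increases no violation of a lower bound. The penalty falls by at least $\Omega\epsilon$, while $f$ grows by less. Lower bounds are symmetric.

(c) A local minimum of a convex function is global. If $p'$ were optimal with $p'\not\ge p$, then points close to $p$ on the segment $[p,p']$ would be optimal for $f$, a contradiction.

(d) Let $p,p'$ be the two solutions and $f,f'$ the two objectives. Put $g(q)=f'(q-\epsilon\mathbf 1)$ and $p''=p'+\epsilon\mathbf 1$. The thresholds and pins of $g$ are at least those of $f$, so $f-g$ is nondecreasing. Together with submodularity, this gives

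$$f(p\wedge p'')+g(p\vee p'')\le f(p)+g(p'').$$

The two vectors on the left are feasible for $f$ and $g$, respectively. Hence $p\wedge p''$ is optimal for $f$, and $p\le p'+\epsilon\mathbf 1$. Now exchange the two programs. □

Assume that the bounds have been replaced by penalties. Let $C_v(x)$ be the optimal cost of the subtree of $v$ when $q_v=x$. Then

$$C_v=\varphi_v+\sum_{v':\,\bar v'=v}G_{v'},\qquad G_v(x)=\min_{0\le r\le d_v}\big(c_vr+C_v(x-r)\big).$$

Let $\theta_v\in\mathbb Z\cup\{\pm\infty\}$ be the least minimizer of $C_v(x)-c_vx$. The least optimal solution satisfies

$$q_v=\operatorname{median}\{q_{\bar v}-d_v,\ \theta_v,\ q_{\bar v}\}. \tag{3}$$

**Lemma 3** *For a tree program of size $N$, the function $C_{v_1}$, which has $O(N)$ breakpoints, and the least optimal solution can be computed in $O(N\log^2N)$ time.*

*Proof* This is the usual dynamic program [1,2]. The graph of $G_v$ arises from that of $C_v$ by inserting at $\theta_v$ a segment of slope $c_v$ and horizontal length $d_v$, or by a translation if $\theta_v$ is infinite. Store the gaps between breakpoints and the slope increments in a balanced search tree with subtree sums. Inserting a segment or a hinge takes $O(\log N)$ time. To add two functions, insert the hinges of the smaller into the larger. There are $O(N\log N)$ insertions in total. Finally, apply (3). □

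## 3 Trees whose edges are given by oracles

In this section, we minimize a sum of edge functions using few queries to each of them.

**Definition 4** An **edge function** is a map $F:\mathbb Z^2\to\mathbb Z\cup\{+\infty\}$ that is finite exactly on a strip $0\le\alpha-\beta\le D$ and is $L^\natural$-convex [12], that is,

$$F(x)+F(x')\ge F((x-t\mathbf 1)\vee x')+F(x\wedge(x'+t\mathbf 1))\quad\text{for all integers } t\ge0. \tag{4}$$

A **difference query** returns $F(x+\chi)-F(x)$, where $\chi\in\{0,1\}^2$ and both points lie in the strip.

Consider a downward path in a tree program, with the costs of its edges and of all its vertices except the top one. Its **path function** $F(\alpha,\beta)$ is the minimum cost when the top end is pinned at $\alpha$ and the bottom end at $\beta$. Every term of (1) satisfies (4), and (4) is preserved by sums and partial minimization. So a path function is an edge function.

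Inequality (4) implies that $F$ is submodular and convex along each coordinate. It also gives

$$F(x+y)-F(x)\le F(x+t\mathbf 1+y)-F(x+t\mathbf 1)\qquad(y\ge0,\ t\ge0). \tag{5}$$

**Lemma 5** *Let a rooted tree with $m$ vertices have an edge function $F_v$ on each edge $(\bar v,v)$. Let some vertices, including the root, be pinned, and let a feasible integer point be given. Suppose that $m$, the pins, the strip widths and all differences have $O(\Lambda)$ bits. Then the least minimizer of $f(q)=\sum_vF_v(q_{\bar v},q_v)$ can be found in $O(m\Lambda^6)$ time plus $O(\Lambda^4)$ difference queries per edge.*

*Proof* Multiply $f$ by $1+m\sum_vD_v$ and add $q_v$ to each $F_v$. It now suffices to find any minimizer. We show how to reduce the gap $\Gamma=f(q)-\min f$ at a feasible integer point $q$ by a fraction $\Omega(1/\Lambda)$. Translate the coordinates so that $q=0$.

*The model.* Fix a power of two $h$, and put $t=h-1$. For each edge function $F$, let $\kappa=F(t+1,t+1)-F(t,t)$ and

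$$Q(a,b)=\kappa\min\{a,b\}+F\big(t+(a-b)^+,\,t+(b-a)^+\big)-F(t,t).$$

For $(a,b)\in\{0,\dots,h\}^2$ in the strip, we have

$$F(a,b)-F(0,0)\le Q(a,b)\le F(t+a,t+b)-F(t,t). \tag{6}$$

To see this, split each outer difference into $\min\{a,b\}$ diagonal steps followed by a move along one coordinate, and apply (5). For the left inequality, note that $\min\{a,b\}\le t$ if $a\ne b$.

We can write $Q(a,b)=\kappa b+g(a-b)$ with $g(0)=0$. The function $g$ is convex on each side of $0$, and

$$g(1)+g(-1)=F(t+1,t)+F(t,t+1)-F(t,t)-F(t+1,t+1)\ge0.$$

So $g$ is convex. Define a piecewise linear $\tilde g$ on the convex hull of its domain, with $\tilde g(0)=0$, as follows. For an integer $j\ge1$, its slope on $[j-1,j]$ is $g(j')-g(j'-1)$, where $j'$ is the smaller of $2^{\lceil\log_2j\rceil}$ and the right end of the domain. Treat the negative side symmetrically. Then $\tilde g$ is convex and is determined by $O(\Lambda)$ queries. Since $j\le j'\le2j-1$, we have

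$$2\tilde g(j/2)\le g(j)\le\tilde g(j)\quad\text{for all integers $j$ in the domain.} \tag{7}$$

The model problem minimizes $\sum_v\big(\kappa_vy_v+\tilde g_v(y_{\bar v}-y_v)\big)$ over $0\le y\le h\mathbf 1$, with $y=0$ at the pinned vertices. Subdivide each edge into one edge per linear piece. In the original coordinates this is a tree program of size $O(m\Lambda)$, so Lemma 3 gives an integer optimum $y$ in $O(m\Lambda^3)$ time. By (6) and (7), $f(y)-f(0)$ is at most the model value.

We solve the model for all $O(\Lambda)$ relevant values of $h$, both for $f$ and for $f(-\,\cdot)$, which also satisfies (4). We take the step with the smallest model value.

*Progress.* Let $q^*$ be a minimizer. By submodularity, $q^*\vee0$ or $q^*\wedge0$ improves on $0$ by at least $\Gamma/2$. By symmetry, assume that $x=q^*\vee0$ does. Put

$$y^h=\big((x\wedge(2h-1)\mathbf 1)\vee t\mathbf 1\big)-t\mathbf 1.$$

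This vector is feasible for the model. Submodularity and (6) give

$$f(x\wedge(2h-1)\mathbf 1)-f(x\wedge(h-1)\mathbf 1)\ge f(t\mathbf 1+y^h)-f(t\mathbf 1)\ge\sum_vQ_v(y^h_{\bar v},y^h_v).$$

Over $h=1,2,4,\dots$, the left sides sum to $f(x)-f(0)\le-\Gamma/2$. So the right side is $-\Omega(\Gamma/\Lambda)$ for some $h$. By (7), the model value at $y^h/2$ is at most half of it.

The gap is an integer of $O(\Lambda)$ bits, so $O(\Lambda^2)$ steps suffice. We stop when no model value is negative. In all, $O(\Lambda^3)$ models are solved. □

## 4 An oracle for a rounded path

In this section, we first give a range searching structure, and then use it to answer difference queries in sublinear time. Let $H\ge\Lambda$ be a fixed power of $\Lambda$, to be chosen in Sect. 5, and let $B=H^7$. Thus $\log B=O(\lambda)$.

### 4.1 A range searching structure

**Lemma 6** *Let $k\le B$, and let the indices $1,\dots,k$ have weights. Suppose we are given $O(\Lambda)$ functions $\pi_j:\{1,\dots,k\}\to\mathbb Z$, each evaluable in $O(\lambda)$ time, such that every difference $\pi_j-\pi_{j'}$ is monotone. After $O(B\lambda^2)$ preprocessing time, the total weight of $\{i\in I:\pi_j(i)\le\xi\}$ can be found for any $j$, $\xi$ and interval $I$ in $O(\lambda B/H)$ expected time.*

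*Proof* Sample $H$ indices $i_1,\dots,i_H$ independently and uniformly. Consider the $Z=O(H^2)$ functions $\pi_j(\cdot)-\pi_j(i_s)$. The difference of any two is monotone, so its sign changes at most twice, at places found by binary search. These places cut the indices into $O(Z^2)$ intervals, on each of which the $Z$ functions have a fixed weak order.

Sort the functions on each interval. For each index, locate $0$ among their values by binary search. This partitions the indices into $O(Z^3)=O(B/H)$ classes, and each of the $Z$ functions has constant sign on each class. Store every class in increasing order with prefix sums of the weights. The total time is $O((Z^3+k)\lambda^2)$.

For a query, let $\xi^-\le\xi<\xi^+$ be the nearest sampled values of $\pi_j$, possibly infinite. Test one index of each class. A class with $\pi_j\le\xi^-$ contributes its whole weight in $I$, and a class with $\pi_j\ge\xi^+$ contributes nothing. Scan the other classes.

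The $s$-th closest index on either side of $\xi$ is scanned with probability at most $(1-s/k)^H$. Hence at most $2k/H$ indices are scanned in expectation. The answers are exact, so adaptively chosen queries remain independent of the sample. □

Strict and reversed inequalities reduce to this query by integrality and complementation.

### 4.2 Rounded paths

Consider a downward path with vertices $0,\dots,k$, where $k\le B$. Let the edge $(i-1,i)$ have data $c_i,d_i$. Up to constants, let $\varphi_i(x)=a_ix+\gamma_i(x-b_i)^+$ for $1\le i\le k$, where $\gamma_i=0$ is allowed.

**Definition 7** A **reference** is an integer vector $\rho$ on the path that is optimal when both ends are pinned at their values in $\rho$. For a power of two $\eta$, obtain $b_i'$ by rounding $b_i$ towards $\rho_i$ to a point of $\rho_i+\eta\mathbb Z$. Let $b_i''$ be the projection of $b_i'$ onto $[\rho_i-9\eta,\rho_i+9\eta]$. The **rounded path** has the thresholds $b_i''$, and $F^\eta$ denotes its path function.

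A threshold that moves either stays strictly on its side of $\rho_i$ or lands on $\rho_i$. No directional derivative at $\rho$ decreases, so $\rho$ is also a reference for the rounded path.

Write $q=\rho+y$, and let $J(y)$ be the cost of $q$ minus the cost of $\rho$ on the rounded path. The constraints become

$$-\mu_i^-\le y_i-y_{i-1}\le\mu_i^+,\qquad\text{where }\ \mu_i^+=\rho_{i-1}-\rho_i,\quad \mu_i^-=d_i-\mu_i^+.$$

The points $-9\eta,\dots,9\eta$ of $\eta\mathbb Z$ cut the real line into 20 **layers** $I_\ell$, each positive or negative. As a function of $y_i$, the rounded $\varphi_i$ has a constant slope $s_\ell(i)$ on $I_\ell$. Put

$$S_\ell(i)=\sum_{j\ge i}s_\ell(j),\qquad \pi_\ell(i)=S_\ell(i)-c_i,\qquad x^{[\ell]}=\int_0^x\mathbf 1_{I_\ell}.$$

Given end values $y_0=\alpha$ and $y_k=\beta$, define

$$(A_\ell^+,A_\ell^-)=\begin{cases}(\beta^{[\ell]},\ \alpha^{[\ell]}),&\text{if $I_\ell$ is positive},\\(-\alpha^{[\ell]},\ -\beta^{[\ell]}),&\text{if $I_\ell$ is negative}.\end{cases}$$

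**Lemma 8** *For feasible real end values $\alpha,\beta$, the minimum of $J$ equals the maximum of*

$$\begin{aligned}\Psi(\xi,\zeta)={}&\sum_\ell\big(S_\ell(1)\alpha^{[\ell]}+A_\ell^+\xi_\ell-A_\ell^-\zeta_\ell\big)\\&-\sum_i\mu_i^+\max_\ell\,(\xi_\ell-\pi_\ell(i))^+-\sum_i\mu_i^-\max_\ell\,(\pi_\ell(i)-\zeta_\ell)^+\end{aligned}$$

*over all $\xi,\zeta\in\mathbb R^{20}$ with $\xi\le\zeta$.*

*Proof* By linear programming duality, this maximum is the value of

$$\begin{aligned}\min\ &\sum_\ell S_\ell(1)\alpha^{[\ell]}+\sum_{i,\ell}\pi_\ell(i)(x^+_{i\ell}-x^-_{i\ell})\\ s.t.\ &\sum_\ell x^\pm_{i\ell}\le\mu_i^\pm,\qquad \sum_ix^\pm_{i\ell}+g_\ell=A_\ell^\pm,\qquad x^\pm,g\ge0.\end{aligned} \tag{8}$$

For a vector $z$ on the path, define

$$J_\ell(z)=\sum_{i=1}^k\big(s_\ell(i)z_i-c_i(z_i-z_{i-1})\big)=S_\ell(1)z_0+\sum_{i=1}^k\pi_\ell(i)(z_i-z_{i-1}).$$

Then $J(y)=\sum_\ell J_\ell(y^{[\ell]})$. If each $z^\ell$ takes its values in the range of $x\mapsto x^{[\ell]}$, convexity of the $\varphi_i$ gives

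$$J\Big(\sum_\ell z^\ell\Big)\le\sum_\ell J_\ell(z^\ell). \tag{9}$$

Call $z$ a *bump* for $I_\ell$ if it vanishes at both ends, has weakly the sign of $I_\ell$, rises only where $\mu_i^+>0$, and falls only where $\mu_i^->0$. Every bump satisfies $J_\ell(z)\ge0$. Indeed, let $I_{\ell_0}$ be the layer next to $0$ on the side of $I_\ell$. For small $\epsilon>0$, the vector $\epsilon z$ is feasible with end values $0$. Since $\rho$ is a reference and the slopes are monotone in $\ell$,

$$0\le J(\epsilon z)=\epsilon J_{\ell_0}(z)\le\epsilon J_\ell(z).$$

We now compare the two minima. We describe the constructions for a positive layer; negative layers are symmetric.

Let $y$ be feasible, and let $z=y^{[\ell]}$. Put $z_i'=\max\{\min_{j\le i}z_j,\ \min_{j\ge i}z_j\}$. Each increment of $z'$ lies between $0$ and the corresponding increment of $z$. So $z-z'$ is a bump, and $J_\ell(z')\le J_\ell(z)$. The vector $z'$ falls from $\alpha^{[\ell]}$ to $g_\ell:=\min_iz_i\ge0$ and then rises to $\beta^{[\ell]}$. Take its rises and falls as $x^+_{i\ell}$ and $x^-_{i\ell}$. On each edge, the increments of the vectors $y^{[\ell]}$ have a common sign and sum to that of $y$, so the capacities hold. This solution of (8) has value at most $J(y)$.

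Conversely, take a solution of (8). Let $z^\ell$ start at $\alpha^{[\ell]}$ and have increments $x^+_{i\ell}-x^-_{i\ell}$. It ends at $\beta^{[\ell]}$, and it is nonnegative because its total fall is at most $A_\ell^-=\alpha^{[\ell]}$. Truncate it at the length of $I_\ell$. This removes a bump and keeps each increment in $[-x^-_{i\ell},x^+_{i\ell}]$. The sum of the truncated vectors is feasible with end values $\alpha,\beta$. By (9), its cost is at most the value in (8). □

The function $\Psi$ has only 40 variables. To maximize it we use the following result [7, Theorem 6.4.1]. Suppose a nonempty polyhedron is definable by rational inequalities of encoding length at most $\phi$ each, and is given by a strong separation oracle. Then one of its points can be found in oracle time polynomial in $\phi$ and the dimension.

**Lemma 9** *There is an absolute constant $K$, independent of $H$, with the following property. Given a path and a reference, after $O(B\lambda^2)$ preprocessing time, a difference query to $F^\eta$ can be answered in $O(\Lambda^KB/H)$ expected time, for every power of two $\eta\le2^{O(\Lambda)}$.*

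*Proof* The rounded value $b_i''-\rho_i$ is a monotone function of $b_i-\rho_i$. Hence

$$s_\ell(i)=a_i+\gamma_i\,[\,b_i-\rho_i\le\tau\,]$$

for some $\tau\in\mathbb Z\cup\{\pm\infty\}$ that depends only on $\eta$ and $\ell$. Over all $\eta$ and $\ell$ we obtain $O(\Lambda)$ functions $\pi_\ell$, and the difference of any two is monotone in $i$. Insert $i=k,\dots,1$ into a persistent search tree with keys $b_i-\rho_i$ and subtree sums. Then each value $\pi_\ell(i)$ is available in $O(\lambda)$ time. Apply Lemma 6 with the weights $\mu^+$ and with the weights $\mu^-$.

*Derivatives of $\Psi$.* Fix a rational point $\omega=(\xi,\zeta)$ and a direction $\chi$. In each maximum in $\Psi$, select the term that is largest at $\omega+\epsilon\chi$ for infinitesimal $\epsilon>0$. Break ties in a fixed order, with the term $0$ first. The gradient of the resulting affine function is a supergradient at $\omega$, and its product with $\chi$ is the directional derivative.

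Since $\pi_\ell-\pi_{\ell'}$ is monotone, the indices at which $\ell$ beats all other layers form an interval, which binary search finds. Within this interval, the weight of the indices at which $\ell$ also beats $0$ is given by one range query. So the gradient costs $O(1)$ range queries.

*Maximizing $\Psi$.* All comparisons between terms of $\Psi$, and all constraints, bound one coordinate or a difference of two coordinates by an integer of $O(\Lambda)$ bits. The set of maximizers is therefore a polyhedron defined by inequalities of this form.

Near a feasible $\omega$, the function $\Psi$ is affine on each cone of directions that fixes the order of the 40 coordinates and $0$. These cones are generated by vectors in $\pm\{0,1\}^{40}$, and the feasible directions form a union of such cones. Thus $O(1)$ directional derivatives decide whether $\omega$ is a maximizer. If it is not, any supergradient separates it strictly from all maximizers. If $\omega$ is infeasible, a violated constraint separates it. By the cited theorem, a maximizer is found with $\Lambda^{O(1)}$ range queries and $\Lambda^{O(1)}$ further time.

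*Answering the query.* Extend $F^\eta$ to real arguments by its definition. By convexity and (2), it is affine on the query segment $[x,x+\chi]$. Find a maximizer $\omega^*$ of $\Psi$ for the end values at the midpoint of this segment.

With $\omega^*$ fixed, $\Psi(\omega^*)$ is an affine function of the end values on the segment, because the layers have integer endpoints. By Lemma 8, it is at most $\min J$ on the segment and equals it at the midpoint. So the two affine functions coincide. Only the first line of $\Psi$ depends on the end values, and its change along the segment is the required difference. □

## 5 Solve the problem (MCSPIT$_1$)

In this section, we solve any feasible tree program of size $N$. We first reduce the tree to few short paths, then give the scaling algorithm and analyze it. Set $H=\Lambda^{K+5}$.

### 5.1 A preprocessing algorithm

Replace the bounds by penalties. If $N<B^2$, Lemma 3 solves the program in $O(N\lambda^2)$ time. Otherwise, for every maximal subtree of size less than $B^2$, with root $v$, compute $G_v$, add it to $\varphi_{\bar v}$ and delete the subtree. This takes $O(N\lambda^2)$ time and leaves a tree with at most $N/B^2$ leaves. Expand vertices into paths of edges with $d=0$, so that each vertex has at most one hinge. The size remains $O(N)$.

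The tree splits into $O(N/B^2)$ **chains**, the maximal downward paths whose inner vertices have exactly one child. Cut the chains into $O(N/B)$ **blocks** of at most $B$ edges. A block owns all its vertices except its top end.

Let $p$ be the least optimal solution of this program. Its restriction to a subpath of a chain is the least optimal solution of that subpath with the ends pinned at $p$. During the algorithm, some hinges whose threshold differs from $p_v$ are **removed**, that is, replaced by their affine piece at $p_v$. By Lemma 2(c), this does not change $p$.

A block is initially **open**. It is **closed** once it is found to own no hinge. The path function of a closed block is a linear function of $\alpha$ plus a convex function of $\alpha-\beta$, whose slopes are the numbers $c_i-\sum_{j\ge i}a_j$ in sorted order. So after sorting, a difference query takes $O(\lambda)$ time.

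Each open block will have an **anchor**, which is a vertex $a$ that it owns and that has a hinge, with threshold $b_a$. The anchor splits the block into two **pieces**; a piece without edges is ignored. On each chain, the piece above the first anchor and the piece below the last anchor are **outer**. All other pieces are **inner**.

The **skeleton** has one edge for each closed block, one for each inner piece, and all the original edges of the outer pieces. It has $O(N/B)+O(B\cdot N/B^2)=O(N/B)$ edges.

### 5.2 A scaling algorithm

**Algorithm 1** Solve a preprocessed tree program.

Let $\hat q=L\mathbf 1$, and let $\delta$ be the least power of two with $\delta\ge\max\{2,\sum_vd_v\}$. While $\delta>1$, perform the following phase.

1. **Update the anchors.** Treat each open block that has no anchor, or whose anchor satisfies $|\hat q_a-b_a|>3\delta$, as follows.
   - Use Lemma 3 to find its least optimal solution $x$ with the ends pinned at $\hat q$.
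   - Replace each of its hinges with $|x_v-b_v|>\delta$ by its affine piece at $x_v$.
   - If no hinge remains, close the block. Otherwise choose a new anchor uniformly among the vertices of its remaining hinges.

2. **Update the references.** Consider each pair of consecutive anchors $a$ above $a'$ on a chain such that one of them is new, or they were not consecutive before.
   - Let $D$ be the sum of the $d_v$ on the path between them. Pin $\rho_a=b_a$ and $\rho_{a'}=\operatorname{median}\{b_a-D,\ b_{a'},\ b_a\}$.
   - Compute the least optimal solution $\rho$ on this path.
   - Preprocess the at most two inner pieces on the path by Lemma 9, with reference $\rho$.

3. **Solve the skeleton.** Put $\eta=\delta/2$. Give each inner piece the function $F^\eta$, and each other skeleton edge its path function. Use Lemma 5, starting from $L\mathbf 1$, to find the least minimizer with the root pinned at $L$. Call it $\hat q$, and set $\delta:=\eta$.

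Finally, solve each block with its ends pinned at $\hat q$, and then each deleted subtree, by Lemma 3.

The rounding in Step 3 is used only within that step.

**Lemma 10** *At the start of each phase, $\hat q$ is feasible and $|\hat q_v-p_v|\le\delta$ at all block ends and anchors. Algorithm 1 returns the least optimal solution.*

*Proof* The invariant holds initially. Assume it holds at the start of a phase.

In Step 1, Lemma 2(d) gives $|x_v-p_v|\le\delta$. So for each replaced hinge, $x_v$ and $p_v$ lie strictly on the same side of $b_v$, and the removal is valid. A new anchor satisfies $|p_a-b_a|\le2\delta$, and a retained anchor satisfies $|p_a-b_a|\le4\delta$.

Let $a,a'$ be consecutive anchors after Step 2. The hinges between them have not changed since their reference was computed, because a block changes only when it is treated. We have $p_{a'}=\operatorname{median}\{p_a-D,\ p_{a'},\ p_a\}$, and the median is 1-Lipschitz in the maximum norm. So $\rho$ is within $4\delta$ of $p$ at both $a$ and $a'$. By Lemma 2(d),

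$$|\rho_v-p_v|\le4\delta=8\eta\quad\text{on every inner piece.}$$

Let $p'$ be the least optimal solution of the whole program when the inner pieces have the thresholds $b'$ of Definition 7. Each threshold moves by at most $\eta-1$, so Lemma 2(d) gives

$$\|p'-p\|_\infty\le\eta-1. \tag{10}$$

Hence $|p'_v-\rho_v|<9\eta$ on every inner piece. Changing $b'$ to $b''$ therefore changes the objective only by a constant near $p'$. By Lemma 2(c), $p'$ is also the least optimal solution for the thresholds $b''$.

Step 3 thus returns the restriction of $p'$ to the skeleton, and (10) restores the invariant. In the last phase $\eta=1$, so $p'=p$. □

**Lemma 11** *Each block is treated in Step 1 an expected $O(\lambda)$ times.*

*Proof* The numbers $\Delta_v=|p_v-b_v|$ do not depend on the random choices. Suppose an anchor $a$ is chosen from a set $A$, and the block is next treated in the phase with parameter $\delta$. Then $\Delta_a>2\delta$, while every hinge that survives this treatment has $\Delta_v\le2\delta$. The next set is therefore contained in $\{v\in A:\Delta_v<\Delta_a\}$, whose expected size is at most $|A|/2$. So the probability that the block receives more than $j$ anchors is at most $B2^{-j}$, and the expected number of treatments is $O(\log B)$. □

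**Theorem 12** *The least optimal solution of a feasible tree program of size $N\le2^{O(\Lambda)}$ with $O(\Lambda)$-bit integer data can be found in $O(N\lambda^3)$ expected time.*

*Proof* There are $O(\Lambda)$ phases. By Lemma 11, the expected total number of treatments is $O(\lambda N/B)$. Each takes $O(B\lambda^2)$ time and creates at most two pairs for Step 2.

The path of such a pair consists of a piece, some closed blocks and another piece. We must compute $\rho$ without scanning the closed blocks. With the anchor pinned, the optimal cost of each piece is a convex function $\psi$ of the value at its other end. Lemma 3 computes $\psi$ in $O(B\lambda^2)$ time; for the upper piece, reverse the path and negate the variables. Extend $\psi$ convexly to the whole line. On the strip of the piece it defines an edge function that depends on one argument only, and whose queries take $O(\lambda)$ time.

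Apply Lemma 5 to these two edges and the closed blocks between them, starting from a greedily chosen feasible point. This gives $\rho$ at the block ends in $O(\Lambda^6)$ time per block. Lemma 3 fills in the two pieces, and Lemma 9 preprocesses them. So a pair costs $O(B\lambda^2)$ plus $O(\Lambda^6)$ per block on its path. Each block meets at most two such paths in a phase. The expected total time of Steps 1 and 2 is

$$O\big((\lambda N/B)\cdot B\lambda^2+\Lambda^7N/B\big)=O(N\lambda^3).$$

By Lemmas 5 and 9, the expected total time of Step 3 is

$$O\Big(\Lambda\cdot\frac NB\Big(\Lambda^6+\Lambda^4\cdot\frac{\Lambda^KB}{H}\Big)\Big)=O(N).$$

The preprocessing and the final step take $O(N\lambda^2)$ time. □

The problem (**MCSPIT**$_1$) is feasible exactly when $L\le R(T_d)$, which is checked in linear time.

**Corollary 13** *For integer data bounded by $U$, the problem (**MCSPIT**$_1$) can be solved in $O(n(\log\log nU)^3)$ expected time.*

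The same bound holds for feasible integer instances of the restricted inverse optimal value problem of [15], solved there in $O(n^2)$ time. In that problem an edge may also be shortened, and one root-leaf path must have length exactly $L$. Start each edge at its lower bound, represent it by two edges in series with costs $-c(e)$ and $c(e)$, and pin the designated leaf.

## 6 Solve the problem (MSPIT$_1$)

In this section, we pass from a target length to a budget. Binary search on $L$ would lose a factor $\Lambda$, so we search at random breakpoints and shrink the program after each step.

Consider a tree program whose bounds have been replaced by penalties. For real $L$, let $q(L)$ be its least optimal solution and $C(L)$ its value. The function $C$ is convex. By (3), each $q_v(L)$ is a nondecreasing 1-Lipschitz function of $q_{\bar v}(L)$. Fix integers $L^-<L^+$.

**Definition 14** A hinge at $v$ with threshold $b$ has the **mark** $(v,b)$. An edge $(\bar v,v)$ with $d_v>0$ has the marks $(\bar v,\theta_v)$ and $(\bar v,\theta_v+d_v)$. A mark $(v,b)$ is **live** if $q_v(L^-)<b<q_v(L^+)$. Its **time** is then the least $L$ with $q_v(L)\ge b$. Marks are counted with multiplicity.

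The time of a live mark lies strictly between $L^-$ and $L^+$.

**Lemma 15** *Suppose there are $\nu$ live marks. Given $q(L^-)$ and $q(L^+)$, we can construct in linear time a program of size $O(\nu+1)$ that determines $q(L)$ and $C(L)$ on $[L^-,L^+]$. It has $\nu$ live marks, with the same times, and each of its edges has a live mark. If $\nu=0$, then $q$ and $C$ are affine on $[L^-,L^+]$.*

*Proof* Put $z=q(L^+)-q(L^-)$ and $y=q-q(L^-)$. For $L^-\le L\le L^+$, the least optimal solution satisfies

$$0\le y_v\le z_v,\qquad 0\le y_{\bar v}-y_v\le z_{\bar v}-z_v. \tag{11}$$

These constraints imply the original ones. Impose them, and simplify as follows.

- Replace each hinge that is not live by its affine piece on the range of its vertex.
- Delete all vertices with $z_v=0$. An edge into such a vertex becomes an affine term at its father.
- Contract all remaining edges with $z_{\bar v}=z_v$.

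By (3), an edge has a live mark exactly when $z_{\bar v}>z_v>0$, and these are the edges that remain. Replace the bounds in (11) by penalties, whose hinges are not live. The least optimal solutions and the values on $[L^-,L^+]$ are preserved.

The live marks of an edge are the kinks of the map $q_{\bar v}(L)\mapsto q_v(L)$ inside its range, so they are preserved too. If $\nu=0$, only the root remains, with an affine cost on its range. □

Old penalties vanish on the ranges in (11). So repeated use of Lemma 15 does not compound the penalty constants, and all data keep $O(\Lambda)$ bits.

**Lemma 16** *In the program of Lemma 15, if $\nu\ge1$, the time of a uniformly random live mark can be found in $O(\nu\lambda^3)$ expected time. This time is an integer.*

*Proof* Choose uniformly among the live hinges and the two marks of each edge, and repeat if the chosen mark is not live. At least half of the choices succeed. To test a mark of the edge $(\bar v,v)$, apply Theorem 12 to this edge and the subtree of $v$, with $\bar v$ pinned at $z_{\bar v}$ and with $d_v$ increased to $z_{\bar v}+d_v$. By (3), this gives the projection of $\theta_v$ onto $[-d_v,z_{\bar v}]$. That is enough to decide whether the mark is live and, if so, to find it.

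Let $(v,b)$ be the chosen mark. Compute $\sigma=C_v(b)-C_v(b-1)$ by two calls of Theorem 12. We have $\theta_v\ge b$ exactly when $\sigma<c_v$. Put $b'=b$ in this case, and $b'=b+d_v$ otherwise. By (3),

$$q_v\ge b\iff q_{\bar v}\ge b',\qquad G_v(b')-G_v(b'-1)=\sigma.$$

To obtain $C_{\bar v}(b')-C_{\bar v}(b'-1)$, add the difference of $\varphi_{\bar v}$ and the differences of the other branches at $\bar v$, using two calls for each branch. Continue with $(\bar v,b')$. The integer reached at the root is the required time. The branches used are edge-disjoint, so their total size is $O(\nu)$. □

**Algorithm 2** Solve the problem (**MSPIT**$_1$).

1. Form the tree program of (**MCSPIT**$_1$). Put $L^-=R(T_0)$ and $L^+=R(T_d)$, and solve the program at both values. If $C(L^+)\le M$, return the scheme for $L^+$.
2. Reduce the current program by Lemma 15. If no live mark remains, go to Step 4.
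3. Find the time $\tau$ of a random live mark by Lemma 16, and solve the current program at $\tau$. If $C(\tau)\le M$, set $L^-:=\tau$. Otherwise set $L^+:=\tau$. Go to Step 2.
4. Solve the original program at $L^-$ and $L^+$, obtaining schemes $r^-$ and $r^+$. Return
$$r^*=r^-+\frac{M-C(L^-)}{C(L^+)-C(L^-)}\,(r^+-r^-).$$

**Theorem 17** *For integer data bounded by $U$, Algorithm 2 solves the problem (**MSPIT**$_1$) exactly in $O(n(\log\log nU)^3)$ expected time.*

*Proof* The optimal value is the largest $L\le R(T_d)$ with $C(L)\le M$. After Step 1, the algorithm maintains $C(L^-)\le M<C(L^+)$. In Step 4, $C$ is affine on $[L^-,L^+]$. So $r^*$ costs exactly $M$ and attains the length $L^*\in[L^-,L^+)$ with $C(L^*)=M$. By convexity, $C(L)>M$ for all $L>L^*$. Hence $r^*$ is optimal.

Step 3 eliminates either all live marks with time at most $\tau$, or all those with time at least $\tau$. If there are $\nu$ live marks, the expected number that remain is therefore at most $3\nu/4$. A round takes $O(\nu\lambda^3)$ expected time, and initially $\nu=O(n)$. The expected costs of the rounds form a geometric series with sum $O(n\lambda^3)$. □

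**Corollary 18** *For real data and $0<\varepsilon\le1/2$, a feasible scheme for (**MSPIT**$_1$) of value at least $(1-\varepsilon)L^*$, where $L^*$ is the optimal value, can be found in $O(n(\log\log(n/\varepsilon))^3)$ expected time on a real RAM with the floor function.*

*Proof* We may assume that $1/\varepsilon$ is an integer and that $M>0$. Replace $d(e)$ by $\min\{d(e),M/c(e)\}$, and let $A=R(T_d)$. The scheme $d/n$ is feasible, so $A/n\le L^*\le A$. If $A=0$, we are done. Otherwise truncate all $w(e)$ and $d(e)$ at $A$, which preserves the optimal value. Let $r^*$ be optimal.

Round $w$ and $d$ down to multiples of $g=\varepsilon A/(4n^2)$, and round $c$ up to multiples of $g'=\varepsilon M/(2nA)$. An edge whose rounded $d$ is zero can be given any cost, and every other edge had $c(e)\le M/g$. In the units $g$, $g'$ and $gg'$, the lengths, costs and budget are integers bounded by a polynomial in $n/\varepsilon$.

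Truncate $(1-\varepsilon/2)r^*$ at the rounded bounds. In the rounded instance, this scheme costs at most $(1-\varepsilon/2)(M+nAg')\le M$. Its value is at least $(1-\varepsilon/2)L^*-2ng\ge(1-\varepsilon)L^*$. Every feasible scheme of the rounded instance is feasible for the original one, with no smaller value. Apply Theorem 17. □

## 7 Conclusion and further research

For integer data bounded by $U$, we solved (**MSPIT**$_1$) and (**MCSPIT**$_1$) in $O(n(\log\log nU)^3)$ expected time. For numbers with polylogarithmically many bits, this improves both the $O(n^2)$ bound of [14] and the $O(n\log n)$ bound obtainable from series-parallel flows. The hidden constants are very large, so the result is asymptotic, and we report no experiments.

It remains open whether linear time is possible, and whether an exact $o(n\log n)$ algorithm exists for real data. Series-parallel graphs are a further target. There, rounding errors can add up across series compositions, so Lemma 2(d) does not carry over directly.
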